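# Initialization-Free Power-Mean Elicitation Via Fixed Questionnaires

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive search elicits a power-mean malfare concept to accuracy ε with logarithmically many comparisons, but on language models its result depends on where it starts. We ask how many comparisons are needed when all of them are fixed in advance. For $n$ equally weighted groups and exact answers, we determine this number up to an additive constant. With enough groups, adaptivity saves nothing.

We then let the respondent answer arbitrarily whenever two outcomes differ in malfare by at most δ. For exponents in a bounded range $[a,b]$ with $a\ge1$ and $L=\ln(b/a)\ge1$, small ε and δ/ε, and $n\ge\delta^{-b}$ equally weighted groups, the optimal number is

$$\Theta\left(\ln\frac L\varepsilon+\frac{L\delta}{\varepsilon^2}+\frac1{\varepsilon\sqrt a\,\ln\left(2+\frac{\varepsilon}{\delta\sqrt a}\right)}\right).$$

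We also give tight bounds for any number of equally weighted groups when the range is fixed, and for arbitrary weights on $[1,\infty]$ when δ is a small constant multiple of ε.

## KEYWORDS

Preference Elicitation; Power Means; Non-Adaptive Queries

## 1 INTRODUCTION

Social dilemmas are used to measure the values of people [2] and, more recently, of large language models (LLMs). Becquey et al. [3] model the respondent's values as a power mean and recover its exponent by binary search. In their experiments, LLMs look utilitarian when the search starts at $p=1$ and more egalitarian when it starts at $p=\infty$. Adaptive designs also let respondents steer later questions [7]. A fixed questionnaire has no starting point, cannot be steered, and is the same for every respondent. How long must it be?

The standard fixed design is the price list [11]. It spends one dilemma on each candidate threshold, so it is exponentially longer than binary search. However, the ranking of two outcomes can reverse several times as $p$ grows. Pardeshi et al. [13] count these reversals in their study of passive learning, where they show that the VC dimension is logarithmic in the number of groups for known weights. Well-placed reversals could let a single dilemma reveal a binary digit of $p$, provided the respondent can still tell its two outcomes apart. We therefore aim to

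> *find the shortest fixed questionnaire for a respondent of a given precision.*

**Our Contributions.** For equal weights and exact answers, the optimal length is $\max\{\log_2K,\,K/(n-1)\}\pm O(1)$, where $K$ is the ε-covering number of the range of exponents (Theorem 2.2). For imprecise respondents and equal weights, we determine the length up to constant factors, both for large populations (Theorem 2.3) and for any population on a fixed bounded range (Theorem 2.4).

In large populations, egalitarian ranges can be exponentially cheaper than utilitarian ones, although adaptive search costs the same on both. For arbitrary weights on $[1,\infty]$ and coarse respondents, the length is proportional to the additive supremum distance of [3], whose logarithm governs adaptive search (Theorem 2.5).

The main tools are a bound on the number of *noticeable* reversals of a dilemma and a construction that matches it. We adapt several classical ideas:

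- Gray codes for non-adaptive localization [4, 6, 9];
- moment matching by the Borsuk–Ulam theorem [10];
- zero counting by Jensen's formula, as in [5];
- Prouhet's even–odd construction [1] and Gallager's rule for the parity of independent bits [8].

## 2 MALFARE ELICITATION VIA FIXED QUESTIONNAIRES

There are $n\ge2$ groups with known positive weights that sum to 1. An *outcome* is a disutility vector $s\in[0,1]^n$, which we treat as a random variable under these weights. Its malfare is $\mathrm M_p(s)=(\mathbb Es^p)^{1/p}$, with $\mathrm M_\infty(s)=\max_js_j$. This is nondecreasing in $p$. The unknown exponent $p^*$ lies in $[a,b]$, where $1\le a<b\le\infty$, and we put $L=\ln(b/a)$.

Error is measured by the supremum distance. If $W$ is the set of partial sums of the weights, then by [3, Eq. (1)],

$$\Delta(p,q)\doteq\sup_s|\mathrm M_p(s)-\mathrm M_q(s)|=\max_{\omega\in W\setminus\{0\}}|\omega^{1/p}-\omega^{1/q}|.\tag1$$

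The *additive supremum distance* $\Delta^*_\uparrow(a,b)$ is the least additive majorant of Δ. Equivalently, it is the supremum of $\sum_i\Delta(q_{i-1},q_i)$ over partitions of $[a,b]$.

A *dilemma* is a pair of outcomes $(s,t)$, and its *gap* is $f(p)=\mathrm M_p(s)-\mathrm M_p(t)$. We model imprecision by a just noticeable difference [12].

**Definition 2.1 (Fixed Questionnaires).** A respondent with *tolerance* $\delta\ge0$ reports the sign of $f(p^*)$ whenever $|f(p^*)|>\delta$, and otherwise reports either sign, arbitrarily. A *questionnaire* is a list of dilemmas together with a map from the answers to an estimate $\hat p\in[a,b]$. Let $Q$ be the least length of a questionnaire that guarantees $\Delta(\hat p,p^*)\le\varepsilon$ for every $p^*\in[a,b]$ and all permitted answers.

A dilemma *separates* $p$ and $q$ if one of $f(p),f(q)$ is above δ and the other is below $-\delta$. Exponents that no listed dilemma separates admit a common answer sequence. Hence a valid questionnaire separates every pair with $\Delta>2\varepsilon$. Conversely, it suffices to separate every pair with $\Delta>\varepsilon$ and output any exponent consistent with the answers.

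Let $K$ be the least number of Δ-balls of radius ε, centered in $[a,b]$, that cover $[a,b]$. These balls are closed intervals. With exact answers, optimal adaptive search takes $\lceil\log_2K\rceil$ queries.

**Theorem 2.2 (Exact Answers).** *For equal weights and $\delta=0$,*

$$Q=\max\left\{\log_2K,\ \frac K{n-1}\right\}\pm O(1),$$

*with an absolute constant. If $n>K/2$, then $Q=\lceil\log_2K\rceil$.*

Our main result shows how much precision such savings require.

**Theorem 2.3 (Large Populations).** *There is an absolute constant $c_0>0$ with the following property. Let $1\le L<\infty$, $\varepsilon\le c_0$ and $0<\delta\le c_0\varepsilon$. For $n\ge\delta^{-b}$ equally weighted groups,*

$$Q=\Theta\left(\ln\frac L\varepsilon+\frac{L\delta}{\varepsilon^2}+\frac1{\varepsilon\sqrt a\,\ln\left(2+\frac{\varepsilon}{\delta\sqrt a}\right)}\right),$$

*with absolute implied constants.*

For example, take $\delta=\varepsilon^2$ and a large population. The range $[1,3]$ needs $\Theta\big(1/(\varepsilon\ln\frac1\varepsilon)\big)$ dilemmas, while $[a,3a]$ with $a\ge\varepsilon^{-2}$ needs only $\Theta(\ln\frac1\varepsilon)$. By (1), these two ranges become isometric as $n\to\infty$, so the supremum distance alone does not determine $Q$.

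**Theorem 2.4 (Any Population, Fixed Range).** *Fix $a,b$ with $1\le L<\infty$. There is $c_0=c_0(a,b)>0$ such that, for $\varepsilon\le c_0$, $0<\delta\le c_0\varepsilon$ and any $n\ge2$ equally weighted groups,*

$$Q=\Theta\left(\ln\frac1\varepsilon+\frac1{\varepsilon\min\{n,\ \ln(\varepsilon/\delta)\}}\right),$$

*with implied constants depending only on $a$ and $b$.*

On a fixed range, a logarithmic questionnaire therefore needs both $n$ and $\ln(\varepsilon/\delta)$ to be $\Omega\big(1/(\varepsilon\ln\frac1\varepsilon)\big)$.

**Theorem 2.5 (Arbitrary Weights).** *Let the weights be arbitrary, $\varepsilon\le1/18$ and $0<\delta<\varepsilon/4$. On the range $[1,\infty]$,*

$$\Omega\left(\frac\delta\varepsilon\right)\cdot\frac{\Delta^*_\uparrow(1,\infty)}\varepsilon\ \le\ Q\ \le\ \frac{2\Delta^*_\uparrow(1,\infty)}\varepsilon,$$

*with an absolute implied constant. In contrast, on any range, $\lceil\log_2(1+2\Delta^*_\uparrow(a,b)/\varepsilon)\rceil$ adaptive queries suffice at the same tolerance.*

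## 3 EXACT ANSWERS VIA GRAY CODES

We use Laguerre's rule of signs [14, Part V, Ch. 1]. Let $g$ be a nonzero step function with finitely many steps that vanishes on a left half-line. Then the number of zeros of $p\mapsto\int g(x)e^{-px}dx$ in $(0,\infty)$, counted with multiplicity, is at most the number of sign changes of $g$.

**Lemma 3.1 (Prescribed Reversals).** *Let the weights be equal.*

*(i) A gap that is not identically zero has at most $n-1$ zeros in $[1,\infty)$.*

*(ii) Let $1\le k\le n-1$ and $1<p_1<\dots<p_k<\infty$. Some gap changes sign at each $p_i$, vanishes nowhere else in $[1,\infty]$, and satisfies, for finite $p\ge 1$,*

$$|f(p)|\ge\frac{e^{-3p/2}}{4(k+1)8^k}\prod_{i=1}^k|e^{-p}-e^{-p_i}|.\tag2$$

*Proof.* (i) We have $n(\mathbb Es^p-\mathbb Et^p)=p\int h(e^{-x})e^{-px}dx$, where $h(y)=\#\{j:s_j>y\}-\#\{j:t_j>y\}$. The function $h$ is integer-valued, vanishes outside $[0,1]$, and has total variation at most $2n$. Each maximal run of one sign uses variation at least 2. So $h$ has at most $n-1$ sign changes, and Laguerre's rule applies.

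(ii) For $v\in[-1,1]^{k+1}$, let $s_j(v)=\exp(-j-1-v_j/4)$ for $0\le j\le k$. Apply the Borsuk–Ulam theorem on the boundary of the cube. It gives $v$ with $\|v\|_\infty=1$ and $\sum_js_j(v)^{p_i}=\sum_js_j(-v)^{p_i}$ for all $i$. With $y=e^{-p}$,

$$\sum_j\big(s_j(-v)^p-s_j(v)^p\big)=p\,y^{3/2}H(y),\qquad H(y)=\int g(x)y^x\,dx.$$

Here $g$ equals $\operatorname{sgn}v_j$ within distance $|v_j|/4$ of $j-\frac12$, and is zero elsewhere. The function $H$ has $k$ zeros, and $g$ has at most $k$ sign changes. By Laguerre's rule, the $v_j$ are nonzero and alternate in sign, and the points $e^{-p_i}$ are the only zeros of $H$ in $(0,1)$, all simple.

The Lagrange remainder formula gives, for some $\zeta\in(0,1)$,

$$H(y)=\prod_i(y-e^{-p_i})\int g(x)\binom xk\zeta^{x-k}\,dx.$$

The integrand has constant sign, because the roots $0,\dots,k-1$ of $\binom xk$ interlace the steps of $g$. Also $\zeta^{x-k}\ge1$ on the support of $g$. Some step has $|v_j|=1$ and hence length $\frac12$. On that step, $|\binom xk|\ge4^{-k}j!\,(k-j)!/k!\ge8^{-k}$. So the integral has absolute value at least $8^{-k}/2$.

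Let $s$ give each value $s_j(-v)$ to $\lfloor n/(k+1)\rfloor\ge n/(2k+2)$ groups, and 0 to the rest. Define $t$ likewise from the values $s_j(v)$. Since both means are at most 1, we have $|f(p)|\ge|\mathbb Es^p-\mathbb Et^p|/p$, and (2) follows. Finally, $f(\infty)\ne0$ because $v_0\neq0$. ∎

**Lemma 3.2 (Codes with Few Flips).** *For an integer $z\ge1$, let $P(m)$ be the largest number of vertices of a simple path in the cube $\{0,1\}^m$ that flips each coordinate at most $z$ times. For an absolute constant $C$, every $m$ satisfies $P(m)=2^m$ or $P(m)\ge(m-C)z$.*

*Proof.* A new coordinate can be flipped at any set of distinct vertices of a path. Hence

$$P(m+1)\ge P(m)+\min\{P(m),z\}.\tag3$$

This proves the lemma for bounded $z$, so assume that $z$ is large.

Bhat and Savage [4] show that for every $j$ there is a cyclic $j$-bit Gray code whose coordinate flip counts differ by at most 2. Each count is then at most $\gamma_j=2^j/j+2$. Let $\ell$ be the largest index with $\gamma_\ell\le z-1$. Then $P(m)=2^m$ for $m\le\ell$, and $2^\ell\ge z$ since $z$ is large.

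Scan $j=\ell,\dots,1$, and add $j$ to a set $J$ whenever this keeps $\sum_{j\in J}\gamma_j\le z-1$. Since $\gamma_{j+1}\le2\gamma_j$, the unused budget after step $j$ is below $\gamma_j$. Thus $\sum_J\gamma_j>z-5$.

Start at the origin. For each $j\in J$ in increasing order, flip coordinate $j+1$ and then traverse a balanced code on coordinates $1,\dots,j$. The path is simple, because coordinate $j+1$ is untouched before stage $j$. Each coordinate flips at most $z$ times. Therefore

$$P(\ell+1)\ge\sum_{j\in J}j(\gamma_j-2)\ge\ell(z-5)-\sum_{j\le\ell}(\ell-j)\gamma_j-\ell(\ell+1)=\ell z-O(z).$$

By (3), $P(m)\ge mz-O(z)$ for all $m>\ell$. ∎

*Proof of Theorem 2.2.* Let the respondent break ties by a fixed rule. A valid questionnaire of length $m$ has at most $2^m$ outputs, so $K\le2^m$. By Lemma 3.1(i), the zeros of its nonzero gaps cut $[a,b]$ into at most $m(n-1)+1$ open intervals with constant answers. The closure of each lies in one ball, so $K\le m(n-1)+1$.

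Conversely, cut $[a,b]$ at interior points $q_1<\dots<q_{K-1}$ into closed intervals that each lie in a ball. Apply Lemma 3.2 with $z=n-1$ to get a path $c_1,\dots,c_K$ in dimension $\max\{\log_2K,K/(n-1)\}+O(1)$. For each coordinate that flips, use Lemma 3.1(ii) to build a dilemma that reverses exactly at those $q_i$ where $c_i$ and $c_{i+1}$ differ in that coordinate. Only one dilemma is tied at each $q_i$. So the answers always spell the codeword of an interval containing $p^*$.

If $n>K/2$, use instead the first $K$ words of the reflected Gray code on $\lceil\log_2K\rceil$ bits. These flip each coordinate at most $\lfloor K/2\rfloor\le n-1$ times. ∎

## 4 LOWER BOUNDS VIA NOTICEABLE REVERSALS

Both lemmas in this section hold for arbitrary weights and any $n$.

**Lemma 4.1 (Shape of a Power Mean).** *For $s\ne0$, the function $\nu(u)=\mathrm M_{e^u}(s)$ satisfies $0\le\nu'\le\nu\ln(1/\nu)$ and $\nu''\ge-\nu'$. In particular, $\Delta(p,q)\le|\ln(p/q)|/e$.*

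*Proof.* By Hölder's inequality, $G(\theta)=\ln\mathrm M_{1/\theta}(s)$ is convex. It is also nonincreasing and nonpositive, so $G(\theta)-\theta G'(\theta)\le G(0+)\le0$. With $\theta=e^{-u}$, we have $\nu'=-\theta G'\nu$ and $\nu''=-\nu'+\theta^2(G''+G'^2)\nu$. The claims follow. ∎

An *η-cell* is an interval $[q,qe^\eta]\subset[1,\infty)$. A dilemma *resolves* a cell if it separates the cell's endpoints.

**Lemma 4.2 (Noticeable Reversals).** *Let $\delta>0$ and $\sigma=\delta/\eta$. Among η-cells with disjoint interiors, a single dilemma resolves*

*(i) at most $1+6/\sigma$ cells in total, and*

*(ii) at most $O(\lambda\sqrt a)$ cells inside $[a,ea]$, where $\lambda=\ln\big(2+\frac1{\sigma\sqrt a}\big)$.*

*Proof.* We may assume $s,t\ne0$, since otherwise the gap has only one sign.

(i) We prove slightly more. Suppose that $k$ resolved cells lie in $[1,q]$ and that $\mathrm M_q(s),\mathrm M_q(t)\le\mu\le1$. For either outcome, Lemma 4.1 gives $|\nu''|\le\nu''+2\nu'$ and $\nu'\le\sqrt\nu$. Hence $\int_0^{\ln q}|\nu''|\le3\sqrt\mu$, and $F(u)=f(e^u)$ satisfies $\int_0^{\ln q}|F''|\le6\sqrt\mu$.

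Each resolved cell contains an interior zero of $F$ and a point where $|F'|\ge2\sigma$. Pair up consecutive resolved cells. By Rolle's theorem, the convex hull of each pair contains a zero of $F'$, so it contributes at least $2\sigma$ to the integral. Thus

$$k\le1+6\sqrt\mu/\sigma.\tag4$$

Taking $\mu=1$ proves (i).

(ii) Put $\mu=\min\{1,\sigma^2a\}$ and $R=\sqrt a/2$. If both outcomes have $\mathrm M_{ea}\le\mu$, then (4) gives the bound $1+6\sqrt a$. If $ea\eta>R/4$, then only $O(\sqrt a)$ cells fit in $[a,ea]$. So assume that one outcome has $\mathrm M_{ea}>\mu$, and that $ea\eta\le R/4$. Every cell in $[a,ea]$ has length at most $ea\eta$.

With the convention $0^z=0$, define

$$\Phi(z)=\tfrac12(\mathbb Es^z-\mathbb Et^z),\qquad\psi(p)=\ln\tfrac12(\mathbb Es^p+\mathbb Et^p).$$

The function Φ is entire, and $|\Phi(z)|\le e^{\psi(\operatorname{Re}z)}$ for $\operatorname{Re}z>0$. On $(0,\infty)$, the function ψ is convex, nonincreasing and nonpositive. Therefore

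$$\psi'(a/2)\ge\frac{\psi(a/2)}{a/2}\ge\frac{\psi(ea)}{a/2}\ge-2e\ln\frac2\mu,\qquad\text{so}\qquad\int_{a/2}^\infty\psi''=O(\lambda).\tag5$$

Cover $[a,ea]$ by $O(\sqrt a)$ disjoint blocks of length $R/4$. Suppose that a block contains the left endpoints of $k\ge1$ resolved cells. Let $x$ be one of these endpoints, and let $z_0$ be a zero of Φ in its cell. The other cells supply $k-1$ further zeros within distance $R/2$ of $x$. Jensen's formula on the circle of radius $R$ about $x$ gives

$$\ln|\Phi(x)|+\ln\frac R{|z_0-x|}+(k-1)\ln2\le\frac1{2\pi}\int_0^{2\pi}\psi(x+R\cos\vartheta)\,d\vartheta\le\psi(x)+\frac R2\int_{x-R}^{x+R}\psi''.$$

Since $|f(x)|>\delta$ and both means are at most 1,

$$|\Phi(x)|e^{-\psi(x)}=\tanh\left(\frac x2\left|\ln\frac{\mathrm M_x(s)}{\mathrm M_x(t)}\right|\right)\ge\tanh\frac{a\delta}2\ge\frac{\min\{1,a\delta\}}3.$$

Combining these with $|z_0-x|\le ea\eta\le R/4$, we get

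$$(k-1)\ln2\le\ln\max\left\{1,\frac{6e}{\sigma\sqrt a}\right\}+\frac R2\int_{x-R}^{x+R}\psi''.$$

The first term on the right is $O(\lambda)$. The intervals $[x-R,x+R]$, one per block, lie in $[a/2,\infty)$ and have bounded overlap. Summing over the blocks and applying (5) proves (ii). ∎

In the proofs below we use the indicator of a set of groups of total weight ω. For this outcome, $\nu'=xe^{-x}$ at exponent $p$, where $x=\ln(1/\omega)/p$.

*Proof of the lower bounds in Theorems 2.3 and 2.4.* In Theorem 2.3 we have $n\ge e^b$. So for each $q\le b$, some $\omega\in W$ lies in $[e^{-q}/2,e^{-q}]$. On $[q,eq]$, its indicator has $x\in[1/e,1.7]$ and hence $\nu'>1/4$. With $\eta=8\varepsilon$, the endpoints of every η-cell in $[a,b]$ are therefore more than $2\varepsilon$ apart.

Lay $\lfloor L/\eta\rfloor$ consecutive cells starting at $a$. Their endpoints are pairwise more than $2\varepsilon$ apart, so $2^Q\ge L/\eta$. Every cell must be resolved, so Lemma 4.2 gives

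$$Q\ge\frac{\lfloor L/\eta\rfloor}{1+6\eta/\delta}\qquad\text{and}\qquad Q\ge\frac{\lfloor1/\eta\rfloor}{O(\lambda\sqrt a)}.$$

These are the three terms of Theorem 2.3.

For Theorem 2.4, take $\omega=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Then $\nu'$ is bounded below on $[a,b]$ by a constant depending on $b$, and the same argument applies with $\eta=C(b)\varepsilon$. In addition, each dilemma resolves at most $n-1$ cells by Lemma 3.1(i). ∎

*Proof of Theorem 2.5.* The distance Δ is continuous on $[1,\infty]^2$ by (1). Choose $a=q_0<\dots<q_J\le q_{J+1}=b$ greedily, with $\Delta(q_{i-1},q_i)=\varepsilon/2$ for $i\le J$ and $\Delta(q_J,b)<\varepsilon/2$. Then $J\le2\Delta^*_\uparrow(a,b)/\varepsilon$.

For $1\le i\le J$, dilemma $i$ compares an outcome attaining $\Delta(q_{i-1},q_i)$ with the constant outcome midway between its two malfare values. Its gap is at most $-\varepsilon/4$ for $p\le q_{i-1}$ and at least $\varepsilon/4$ for $p\ge q_i$. An unseparated pair lies within two adjacent intervals, so it has $\Delta\le\varepsilon$. Hence $Q\le J$.

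For adaptive search, assign fictitious answers $+$ to index 0 and $-$ to index $J+1$. Bisection finds an index $i$ with answer $+$ followed by answer $-$, using $\lceil\log_2(J+1)\rceil$ queries. Then $\Delta(q_i,p^*)\le\varepsilon/2$.

For the lower bound, let $X=\{\ln\ln(1/\omega):\omega\in W\setminus\{0,1\}\}$ and $\beta(y)=\exp(y-e^y)\le e^{-|y|}$. The indicator corresponding to $\xi\in X$ has $\nu'(u)=\beta(\xi-u)$. Let $I$ be the set of integers $j\ge0$ within distance 1 of $X$. It is nonempty, because some weight is at most $1/2$. By (1),

$$\Delta^*_\uparrow(1,\infty)\le\int_0^\infty\max_{\xi\in X}\beta(\xi-u)\,du\le\int_0^\infty\Big(e^{-u}+\sum_{j\in I}e^{1-|u-j|}\Big)du\le7|I|.$$

For each $j\in I$, a single indicator has $\nu'\ge\min_{[-2,1]}\beta>1/9$ throughout $u\in[j,j+1]$. So with $\eta=18\varepsilon$, there are $|I|\lfloor1/\eta\rfloor$ cells that must be resolved. Lemma 4.2(i) gives $Q=\Omega(|I|\delta/\varepsilon^2)$. ∎

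## 5 UPPER BOUNDS VIA PARITY DILEMMAS

Throughout this section, $1\le L<\infty$, $\varepsilon\le1$ and $0<D\le L$. A nonempty set of thresholds $p_1<\dots<p_k$ in $(a,b)$ is *$D$-spaced* if $\ln(p_{i+1}/p_i)\ge D$ for all $i$. Then $k\le\lceil L/D\rceil\le2L/D$. For $p\in[a,b]$, put

$$\chi(p)=(-1)^{\#\{i:\,p_i>p\}},\qquad y_i=|\ln(p_i/p)|,\qquad d(p)=\min\{1,y_1,\dots,y_k\}.$$

If the $y_i$ are sorted as $y_{(0)}\le\dots\le y_{(k-1)}$, the spacing implies

$$y_{(j)}\ge jD/2.\tag6$$

Call $D$ *admissible* if every $D$-spaced set has a dilemma with $\chi(p)f(p)>\delta$ whenever $d(p)\ge\varepsilon/2$. Such a dilemma reveals the parity of the number of thresholds above $p^*$, unless $p^*$ is very close to one of them.

**Lemma 5.1 (From Parities to Questionnaires).** *Let $r\ge4$ be an integer. If every $D\in[\min\{r\varepsilon,L\},L]$ is admissible, then $Q\le r+O(\ln(2L/\varepsilon))$.*

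*Proof.* Use the coordinate $u=\ln(p/a)\in[0,L]$. Ask a parity dilemma for each nonempty set $(\tau+S\mathbb Z)\cap(0,L)$ in the following two families:

- $S=r\varepsilon$, with $\tau\in\{0,\varepsilon,\dots,(r-1)\varepsilon\}$;
- $S=2^jr\varepsilon\le2L$ for $j\ge1$, with $\tau\in\{0,S/4,S/2,3S/4\}$.

Each set is $\min\{S,L\}$-spaced, so these dilemmas exist.

By Lemma 4.1, a pair $u<u'$ with $\Delta>\varepsilon$ has $u'-u>2\varepsilon$. Suppose first that $u'-u\le r\varepsilon$. Some multiple τ of ε lies in $[u+\varepsilon/2,\,u'-\varepsilon/2]$. Every other point of $\tau+r\varepsilon\mathbb Z$ lies at least $\varepsilon/2$ outside $[u,u']$. The corresponding dilemma therefore separates the pair.

Otherwise, choose $S$ in the second family with $S/2<u'-u\le S$. The same argument applies with $S/4\ge\varepsilon$ in place of ε. ∎

*Proof of the upper bound in Theorem 2.4.* If $D\ge L/(n-1)$, then $k\le n-1$ and Lemma 3.1(ii) applies. We have $|e^{-p}-e^{-p_i}|\ge e^{-b}y_i$, and (6) gives

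$$\prod_iy_i\ge d(p)\,(k-1)!\,(D/2)^{k-1}\ge d(p)\,e^{-2/D}.$$

By (2), after swapping $s$ and $t$ if necessary, $\chi(p)f(p)\ge e^{-C/D}d(p)$ for some $C=C(a,b)$. For small $c_0$, the number

$$D_0=\max\left\{\frac L{n-1},\ \frac{2C}{\ln(\varepsilon/\delta)}\right\}$$

is at most $L$, and every $D\in[D_0,L]$ is admissible, because $\sqrt{\delta\varepsilon}/2>\delta$. Apply Lemma 5.1 with $r=4+\lceil D_0/\varepsilon\rceil$. ∎

That construction deteriorates as $b$ grows. The next one has absolute constants. For now we allow outcomes to be arbitrary finitely supported random variables in $[0,1]$.

**Lemma 5.2 (Parity Dilemmas).** *There is an absolute constant $c>0$ such that every $D$-spaced set has a pair of such random variables whose gap satisfies, for all $p\in[a,b]$,*

$$\chi(p)f(p)\ge c\,d(p)\,D\min\left\{\frac1L,\ e^{-42/(D\sqrt a)}\right\}.$$

*Proof.* Let $h_i=D/L+p_i^{-1/2}$. Take independent bits $B_i$ with $\Pr[B_i=0]=1/(1+e^{h_ip_i})$, and let $Y=\exp(-\sum_ih_iB_i)$. Define

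$$s=Y\cdot\mathbf 1\Big[\sum_iB_i\text{ is even}\Big],\qquad t=Y\cdot\mathbf 1\Big[\sum_iB_i\text{ is odd}\Big].$$

By independence, $\mathbb Es^p\pm\mathbb Et^p=\prod_i(1\pm e^{-h_i(p-p_i)})/(1+e^{h_ip_i})$. Hence

$$\frac{\mathbb Es^p-\mathbb Et^p}{\mathbb Es^p+\mathbb Et^p}=\prod_i\tanh\frac{h_i(p-p_i)}2,\tag7$$

so $f$ vanishes at the thresholds and has sign χ elsewhere. Fix $p$ with $d=d(p)>0$, and put $\kappa=1+1/(D\sqrt p)$. We bound the larger of the two means, and then their ratio.

*The larger mean.* We have $\mathrm M_p(Y)=\prod_i(\mathbb Ee^{-ph_iB_i})^{1/p}$. If $p_i\ge p$, the $i$th factor is at least $e^{-h_i}$. If $p_i<p$, it is at least $\Pr[B_i=0]^{1/p}\ge e^{-2h_ip_i/p}$, since $h_ip_i\ge1$. In both cases it is at least $\exp(-2D/L-2p^{-1/2}e^{-y_i/2})$. By (6),

$$\ln\frac1{\mathrm M_p(Y)}\le4+\frac2{\sqrt p}\sum_{j\ge0}e^{-jD/4}\le4+\frac2{\sqrt p}\Big(1+\frac4D\Big)\le8\kappa.$$

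As $Y=s+t$, the larger of $\mathrm M_p(s)$ and $\mathrm M_p(t)$ is at least $e^{-8\kappa}/2$.

*The ratio.* Put $\Lambda=|\ln(\mathbb Es^p/\mathbb Et^p)|$ and $x_i=h_i|p-p_i|$. Let

$$\phi(x)=-\ln\tanh(x/2)=2\sum_{j\text{ odd}}e^{-jx}/j.$$

Then (7) says that $\phi(\Lambda)=\sum_i\phi(x_i)$. The series shows that φ is decreasing, that $\phi(x+\alpha)\le e^{-\alpha}\phi(x)$ for $\alpha\ge0$, and that $\int_0^\infty\phi=\pi^2/4$.

We have $|p-p_i|\ge pd/2$ and $|p-p_i|/\sqrt{p_i}=2\sqrt p\sinh(y_i/2)\ge\sqrt p\,y_i$. Therefore

$$x_i\ge\xi\doteq\frac{pd}2\Big(\frac DL+\frac1{\sqrt p}\Big)\qquad\text{and}\qquad x_i\ge\sqrt p\,y_i.$$

Use the first bound for the nearest threshold, and the average of the two bounds for the others. By (6),

$$\phi(\Lambda)\le\phi(\xi)+e^{-\xi/2}\sum_{j\ge1}\phi\big(jD\sqrt p/4\big)\le\phi(\xi)+10\kappa e^{-\xi/2}.$$

Note that $12\kappa\le e^{3\kappa}$. If $\xi\le12\kappa$, concavity of tanh gives

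$$\Lambda\ge2\tanh(\Lambda/2)\ge2e^{-10\kappa}\tanh(\xi/2)\ge e^{-10\kappa}\frac{\xi}{12\kappa}\ge e^{-13\kappa}\xi.$$

If $\xi>12\kappa$, then $\phi(\xi)\le3e^{-\xi}$, so $2e^{-\Lambda}\le\phi(\Lambda)\le13\kappa e^{-\xi/2}$. This gives $\Lambda\ge\xi/2-3\kappa\ge\xi/4$. In both cases, $\Lambda\ge e^{-13\kappa}\xi$.

*The gap.* The quantity $|f(p)|$ equals the larger mean times $1-e^{-\Lambda/p}$. Since $\xi\le p$,

$$|f(p)|\ge\frac d8\,e^{-21\kappa}\Big(\frac DL+\frac1{\sqrt p}\Big).$$

If $D\sqrt p\ge1$, then $\kappa\le2$, and we keep the term $D/L$. Otherwise $p^{-1/2}>D$ and $\kappa\le2/(D\sqrt a)$, and we keep the other term. ∎

*Proof of the upper bound in Theorem 2.3.* Round each random variable $s$ to an outcome $\tilde s$ on $n$ equal groups by setting $\Pr[\tilde s>y]=\lfloor n\Pr[s>y]\rfloor/n$. Then $0\le\mathbb Es^p-\mathbb E\tilde s^p\le1/n$. So for $p\le b$,

$$0\le\mathrm M_p(s)-\mathrm M_p(\tilde s)\le n^{-1/p}\le\delta.$$

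Rounding thus changes a gap by at most δ. By Lemma 5.2, $D$ is admissible whenever

$$\frac{\varepsilon D}\delta\min\left\{\frac1L,\ e^{-42/(D\sqrt a)}\right\}>\frac4c.\tag8$$

This holds for $D=L$ when $c_0$ is small.

Put $x=\varepsilon/(\delta\sqrt a)$, fix a constant $A>\max\{84,8/c\}$, and let

$$r=4+\left\lceil A\left(\frac{L\delta}{\varepsilon^2}+\frac1{\varepsilon\sqrt a\ln(2+x)}\right)\right\rceil.$$

For $D\ge r\varepsilon$, we have $\varepsilon D/(\delta L)\ge A$ and $D\sqrt a\ge A\big(1/x+1/\ln(2+x)\big)$. The second inequality gives $e^{-42/(D\sqrt a)}\ge(2+x)^{-1/2}$. Since $\ln(2+x)\le\sqrt{2+x}$, it also gives

$$\frac{\varepsilon D}\delta=xD\sqrt a\ge A\Big(1+\frac x{\ln(2+x)}\Big)\ge\frac A2\sqrt{2+x}.$$

So the left side of (8) is at least $A/2>4/c$. Lemma 5.1 completes the proof. ∎

**Scope.** The results concern respondents who follow a single power mean up to tolerance δ. We do not test whether LLMs do. The order of $Q$ remains open for unequal weights when $0<\delta\ll\varepsilon$. For equal weights, the remaining question is a bound with constants independent of the range when $n<\delta^{-b}$.
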